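# Identification of Causal Peer Effects Without Negative Controls: A Sharp Limit on Unmeasured Network Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double negative controls can identify peer effects from two waves of behavior. They require a baseline measurement as rich as the unmeasured confounder, and some units that lie beyond the reach of influence. We ask how much confounding the same causal model tolerates when neither requirement holds. We observe many groups. Each member has one of $k$ latent types, a baseline behavior with $s$ levels, and a follow-up behavior with $m$ levels. Types may be arbitrarily dependent, and everyone may influence everyone. In dyads, the average causal peer effect is not identified. In groups of three or more, it is generically identified whenever $k\le m$. In sufficiently large groups, it is generically identified if and only if $k<sm$, and ten members suffice when $s\le m$. Identification is global, although the distribution of the types is not identified. Maximum likelihood gives an asymptotically normal estimator.

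## 1 Introduction

Friends may behave alike because they influence one another, because similar people become friends, or because they share an environment. Adjusting for observed covariates does not separate these explanations (Shalizi and Thomas, 2011). Egami and Tchetgen Tchetgen (2021; henceforth ET) separate them with a negative control outcome and a negative control exposure. Their most economical design needs only the behavior of interest, measured twice. The ego's baseline is the control outcome, and the baselines of distant units are the control exposures.

This design has two requirements. First, a confounding bridge must exist. With $k$ latent types and $s$ baseline levels, this generally means $k\le s$. Second, some units must be too distant to affect the ego. A household, a team, or a classroom may contain no such unit.

We ask whether these are limits of the method or of the data. We keep the causal model behind the design (ET, Figure 3(ii)), including its unrestricted dependence among confounders. We then determine how many latent types any method can tolerate. For repeated groups of size $n$ and a follow-up with $m$ levels, the generic answers are as follows.

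| Group size | Number of types ($k\ge2$) | Average causal peer effect |
|---|---|---|
| $n=2$ | any $k$ | not identified |
| $n\ge3$ | $k\le m$ | identified |
| $n$ large ($n\ge10$ if $s\le m$) | $m<k<sm$ | identified |
| any $n$ | $k\ge sm$ | not identified |

The exact limit is therefore one less than the number of two-wave records a person can have. A five-point scale tolerates 24 types, whereas a bridge based on the baseline is guaranteed for five. The results allow every member's baseline to affect every member's follow-up in an arbitrary way.

The reason is that each baseline profile gives one table of follow-up probabilities, and all these tables are images of one latent array. Selection and peer influence both transform that array one coordinate at a time. A matrix has many coordinatewise symmetries, so the tables of a dyad cannot be aligned. An array with three or more coordinates typically has few. When $k>m$, each table loses information in every coordinate, and alignment relies on redundancy across tables.

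Section 2 introduces the model and treats dyads. Section 3 treats $k\le m$, and Section 4 gives the threshold. Section 5 concerns estimation, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

### Related Literature

Proximal identification relies on proxies that satisfy exclusion restrictions (Kuroki and Pearl, 2014; Miao et al., 2018), as do its network versions (ET; Zhang et al., 2026). Other approaches model the dependence among confounders, through network formation (McFowland and Shalizi, 2023) or a parametric spatial covariance (Tang et al., 2026).

A second literature recovers a latent class from conditionally independent measurements (Kruskal, 1977; Allman et al., 2009; Guo et al., 2025; Saha et al., 2026). The closest result to ours is by Zhou et al. (2024). They identify causal effects from three outcomes that share one confounder and may all respond to treatment, and they show that two outcomes are not enough. Their categorical theorem needs two outcomes with at least $k$ levels and an ordering condition to match labels across treatments.

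A shared confounder corresponds to the special case $U_1=\cdots=U_n$ below. With separate and arbitrarily dependent types, the latent classes cannot be recovered, so those arguments do not apply. Our threshold also covers cases in which no single measurement has $k$ levels.

We borrow ideas from three other fields. Generic arrays have almost no coordinatewise symmetries (Gour et al., 2017). Latent dependence that survives coordinatewise reweighting is used in nonlinear component analysis (Khemakhem et al., 2020). Our passage from local to global uniqueness is modeled on the use of redundancy in the rigidity of frameworks (Connelly, 2005; Tanigawa, 2015). The proofs use only standard facts from algebraic geometry and likelihood theory.

## 2 The Model and Dyadic Data

### 2.1 Notation and Definitions

Write $[k]=\{1,\dots,k\}$. Member $i\in[n]$ of a group has an unmeasured type $U_i\in[k]$, a baseline $Y_{i1}\in[s]$, and a follow-up $Y_{i2}$. The follow-up takes $m$ distinct values, listed in a row vector $\mathbf y$. Throughout, $n,k,s,m\ge2$, and we condition on the group's ties and on any observed covariates.

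The treatment is $A_i=\phi_i(Y_{-i,1})$, a given function of the other members' baselines. Examples are the mean over network peers and the entire vector $Y_{-i,1}$. We call the latter *unrestricted interference*. Potential outcomes satisfy $Y_{i2}=Y_{i2}(A_i)$. With member 1 as the ego, the average causal peer effect (ACPE) is
$$\tau(a,a')=\mathbb E\{Y_{12}(a)-Y_{12}(a')\},\qquad a\ne a'.$$

**Assumption 1 (Unit-Level Confounding).** Given $U=(U_1,\dots,U_n)$, the vectors $(Y_{i1},\{Y_{i2}(a)\}_a)$, $i\in[n]$, are independent, and the law of the $i$th depends only on $U_i$.

The law of $U$ is unrestricted, so homophily and contextual confounding are both allowed. A member's own baseline may affect that member's follow-up.

Let $P$ be the $k\times\cdots\times k$ array of probabilities of $U$. Let $N_i^{b,a}$ be the $m\times k$ matrix with entries
$$N_i^{b,a}[r,u]=\Pr\{Y_{i1}=b,\ Y_{i2}(a)=\mathbf y_r\mid U_i=u\}.$$
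Its column sums form a row vector $p_i^b=\mathbf 1^\top N_i^{b,a}$ that does not depend on $a$.

For a baseline profile $x\in[s]^n$, write $N_i^x=N_i^{x_i,\phi_i(x_{-i})}$. The observed array of joint probabilities of $x$ and the follow-ups is
$$Q_x=(N_1^x\otimes\cdots\otimes N_n^x)P. \tag{1}$$

Let $\theta=(P,N)$ and $\Phi(\theta)=(Q_x)_x$. The admissible parameters form a compact polytope $\mathcal M$. A parameter is *interior* if all its entries are positive, and "almost every" refers to Lebesgue measure on $\mathcal M$. We also use the complex vector space $\Theta\supset\mathcal M$ of all $(P,N)$ whose column sums do not depend on $a$.

The *$i$th unfolding* $P_{(i)}$ is the $k\times k^{n-1}$ matrix whose rows are indexed by the $i$th coordinate of $P$. We write $B^{(i)}$ for a matrix $B$ acting in position $i$.

Call $\tilde\theta$ *equivalent* to $\theta$ if there are invertible matrices $T_i$ with
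$$\tilde N_i^{b,a}=N_i^{b,a}T_i,\qquad P=(T_1\otimes\cdots\otimes T_n)\tilde P. \tag{2}$$
Equivalent parameters give the same data. Differentiating (2) gives the *trivial directions*
$$\dot N_i^{b,a}=N_i^{b,a}B_i,\qquad \dot P=-\sum_iB_i^{(i)}P.$$

If both parameters in (2) are in $\mathcal M$, then $\mathbf 1^\top T_i=\mathbf 1^\top$. The marginal laws of $U_i$ then satisfy $\pi_i=T_i\tilde\pi_i$. Hence the two parameters give the same law $\sum_bN_i^{b,a}\pi_i$ for every $Y_{i2}(a)$, and the same ACPE.

**Definition 1.** A parameter $\theta\in\mathcal M$ is *regularly identified* if

1. every $\tilde\theta\in\mathcal M$ with $\Phi(\tilde\theta)=\Phi(\theta)$ is equivalent to $\theta$ through real matrices, and
2. the kernel of $d\Phi_\theta$ consists of trivial directions.

The competitor $\tilde\theta$ is arbitrary. It need not be generic, interior, or close to $\theta$.

### 2.2 Identification Challenge

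Without negative controls, a richer outcome does not help in a dyad.

**Theorem 1.** Let $n=2$, $A_1=Y_{21}$ and $A_2=Y_{11}$. Let $\theta$ be interior, with $P$ invertible. Suppose that $\Pr(Y_{21}=a\mid U_2=u)$ varies with $u$, and that $\mathbb E\{Y_{12}(a)\mid Y_{11}=b,U_1=u\}$ varies with $u$ for some $b$. Then an open interval of values of $\tau(a,a')$ is compatible with $\Phi(\theta)$.

The hypotheses hold for almost every $\theta$, whatever $k$, $s$ and $m$ are. The proof is in Section A.1.

## 3 Groups of Three or More

### 3.1 Identification Assumptions

**Assumption 2 (Outcome Relevance).** Every $N_i^{b,a}$ has rank $k$.

This requires $k\le m$. It does not restrict which members influence which.

The next condition concerns only the types and baselines. Fix a reference profile $x^0$.

**Definition 2.** The pair $(P,p)$ is *rigid* if the following hold over $\mathbb C$.

- **(R1)** Every unfolding of $P$ has rank $k$.
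- **(R2)** Suppose invertible matrices $T_i^x$ satisfy $(\bigotimes_iT_i^x)P=P$ for all $x$, with $p_i^{x_i}T_i^x$ free of $x_{-i}$ and $T_i^{x^0}=I$. Then all $T_i^x=I$.
- **(R3)** Suppose matrices $B_i^x$ satisfy $\sum_i(B_i^x)^{(i)}P=0$ for all $x$, with $p_i^{x_i}B_i^x$ free of $x_{-i}$ and $B_i^{x^0}=0$. Then all $B_i^x=0$.

Many models of interest form null sets among all $(P,p)$, so we need more than a statement about generic arrays. We anchor the analysis at pure contextual confounding.

A *context model* has $P=\sum_u\lambda_ue_u^{\otimes n}$, where $e_u$ is a coordinate vector and all $\lambda_u$ and $p_i^b(u)$ are positive. Put $\omega(x,u)=\lambda_u\prod_ip_i^{x_i}(u)$. Four profiles $x,x',x'',x'''$ form a *rectangle* if $x'$ changes one coordinate of $x$, $x''$ changes another, and $x'''$ makes both changes. The context model is *separated* if, on every rectangle,
$$\omega(x,u_1)\,\omega(x''',u_4)=\omega(x',u_2)\,\omega(x'',u_3)\quad\Longrightarrow\quad u_1=u_2=u_3=u_4. \tag{3}$$

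Suppose each ratio $p_i^b(u)/p_i^{b'}(u)$, $b\ne b'$, is one-to-one in $u$. Then (3) holds for almost every $\lambda$. Indeed, the equality is a nontrivial polynomial condition on $\lambda$ unless $\{u_1,u_4\}=\{u_2,u_3\}$ as multisets. In that case it equates two values of one of the ratios.

**Theorem 2.** Let $n\ge3$. There is a complex algebraic set that contains every non-rigid pair $(P,p)$ and no separated context model. Consequently, in any family parametrized polynomially by an affine space and containing a separated context model, almost every member is rigid.

**Example (Exchangeability and Homophily).** The theorem applies to the family of all $(P,p)$, and to exchangeable groups, where $P$ is symmetric and the $p_i^b$ do not depend on $i$. It also applies to
$$P(u)\propto\prod_i\lambda(u_i)\prod_{\{i,j\}\in E}\kappa(u_i,u_j)$$
on any connected graph with edge set $E$. This is the law of independent types conditional on the presence of those ties, when a tie forms with probability $\kappa(u_i,u_j)$. Taking $\kappa=I$ gives a context model, and rescaling $P$ does not affect rigidity. ∎

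### 3.2 Nonparametric Identification

Let $\mathcal V_i$ be the column space of the $i$th unfolding of the observed array $Q_{x^0}$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $(P,p)$ is rigid. Then $\theta$ is regularly identified. Moreover, exactly one family of linear maps $H_i^x:\mathcal V_i\to\mathbb R^m$, with $H_i^{x^0}$ the inclusion, satisfies
$$Q_x=(H_1^x\otimes\cdots\otimes H_n^x)Q_{x^0},\qquad \mathbf 1^\top H_i^x=:r_i^{x_i}\ \text{ is free of }x_{-i}. \tag{4}$$
For any $z$ with $\phi_1(z)=a$,
$$\mathbb E\{Y_{12}(a)\}=\Big[\Big(\sum_b\mathbf yH_1^{(b,z)}\Big)\otimes\Big(\sum_cr_2^c\Big)\otimes\cdots\otimes\Big(\sum_cr_n^c\Big)\Big]Q_{x^0}. \tag{5}$$

Theorems 2 and 3 are proved in Sections A.2 and A.3. Equation (4) takes the place of the bridge equation. It does not involve $\phi$, so the analyst need not know the network inside the group. The number $k$ is the rank of an observed matrix. Every outcome model satisfying Assumption 2 is covered, including those with no peer effect.

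**Remark.** The effect of a member's *own* baseline generally remains unidentified. Put $\mu(u)=\mathbb E\{Y_{12}(a)\mid Y_{11}=b,U_1=u\}$. At an interior parameter, apply (2) with $T_1=I+\epsilon(e_2-e_1)e_1^\top$ and $T_i=I$ otherwise. The adjusted mean $\sum_u\pi_1(u)\mu(u)$ changes at rate
$$\pi_1(1)\{\mu(2)-\mu(1)\}\{p_1^b(2)/p_1^b(1)-1\},$$
while the data and all peer effects stay fixed. ∎

## 4 The Exact Threshold for Network Data

We now drop Assumption 2, and require only that no single peer can fix a member's exposure.

**Assumption 3 (No Decisive Peer).** For all $i\ne l$ and $c\in[s]$, the function $\phi_i$ is nonconstant on $\{z:z_l=c\}$.

This holds for the mean of peers on every network of minimum degree at least two. It also holds under unrestricted interference when $n\ge3$.

**Theorem 4.** Suppose Assumptions 1 and 3 hold and $n\ge3$.

1. Let $k<sm$. If either $k\le m$ or
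$$m^{n-3}\ \ge\ k\{1+(n-2)(mk-1)\}, \tag{6}$$
then almost every $\theta\in\mathcal M$ is regularly identified. If $s\le m$, then (6) holds for all $n\ge10$.
2. Let $k\ge sm$. For almost every $\theta\in\mathcal M$, an open interval of values of $\tau(a,a')$ is compatible with $\Phi(\theta)$.
3. Under unrestricted interference, the conclusion of part 2 also holds whenever $m^{n-1}<k$.

The proof is in Sections A.4 and A.5. Under unrestricted interference with $k<sm$, parts 1 and 3 also give the order of the necessary group size. One needs $n\ge1+\log_mk$, and $n\ge4+\log_m(nk^2)$ suffices.

**Example (Binary Behavior).** Suppose smoking is recorded twice in groups of ten, and each member may respond arbitrarily to the other nine baselines. With three latent types, neither wave has as many levels as the confounder, and nobody is beyond the reach of influence. All peer effects are nevertheless generically identified. With four types, no group size suffices. ∎

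## 5 Estimation and Inference

Suppose we observe $G$ independent groups with law $\Phi(\theta_0)$. Let $\hat\theta$ be any measurable maximizer of the multinomial likelihood over $\mathcal M$. Let $\mathcal I(\theta)$ be the Fisher information for one group, in affine coordinates on $\mathcal M$. It is singular because of (2). Using its Moore–Penrose inverse, put
$$\sigma^2(\theta)=\nabla\tau(\theta)^\top\mathcal I(\theta)^+\nabla\tau(\theta).$$

**Theorem 5.** If $\theta_0$ is interior and regularly identified, then as $G\to\infty$,
$$\sqrt G\{\tau(\hat\theta)-\tau(\theta_0)\}\xrightarrow{d}\mathrm{Normal}(0,\sigma^2(\theta_0)),\qquad \sigma^2(\hat\theta)\xrightarrow{p}\sigma^2(\theta_0).$$

Wald intervals are therefore asymptotically valid, although $\hat\theta$ itself need not converge. The proof is in Section B.

## 6 Concluding Remarks

With finitely many types, the two-wave model contains more identifying information than double negative controls extract. A third member replaces the distant unit, and a larger group raises the limit on the number of types to $sm-1$.

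The results have several limits. They concern repeated groups, and rely on a finite type space and on the conditional independence in Assumption 1. They do not cover continuous confounders or simultaneous influence. For $m<k<sm$, we treat $k$ as known, and we do not show that the exceptional null set avoids special submodels such as exchangeable groups or zero peer effects. We do not claim that (6) is the best possible bound. Finally, Theorem 5 is pointwise. There are $(sm)^n$ cells, so many groups may be needed, and valid negative controls remain valuable when they are available.

# Supplementary Materials

## A Identification

We use three standard facts over $\mathbb C$:

- Polynomial images of constructible sets are constructible (Chevalley's theorem).
- The Zariski and Euclidean closures of a constructible set coincide.
- If every nonempty fiber of a polynomial map on an algebraic set $\mathcal B$ has dimension at least $e$, then the image has dimension at most $\dim\mathcal B-e$.

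Throughout, $v=e_1-e_2\in\mathbb R^m$, so that $\mathbf 1^\top v=0$ and $\mathbf yv\ne0$.

### A.1 Proof of Theorem 1

Take $x=(b,a)$, so that $Q_x=N_1^xP(N_2^x)^\top$. The hypotheses imply that $p_1^b$ and $\mathbf yN_1^x$ are linearly independent, and so are $\pi_1=P\mathbf 1$ and $P(p_2^a)^\top$. Choose a column $\zeta$ and a row $f$ with
$$p_1^b\zeta=0,\qquad \mathbf yN_1^x\zeta=1,\qquad fP(p_2^a)^\top=0,\qquad f\pi_1=1.$$
Put $T=I+\epsilon\zeta f$. Replace $N_1^x$ by $N_1^xT$, and $(N_2^x)^\top$ by $P^{-1}T^{-1}P(N_2^x)^\top$.

The column sums of $N_1^x$ and $N_2^x$ are preserved, so the new parameter is in $\mathcal M$ for small $|\epsilon|$. The array $Q_x$ is unchanged, and these two matrices occur in no other array. The ACPE changes by $\epsilon$. ∎

### A.2 Proof of Theorem 2

The non-rigid set is constructible. It therefore suffices to show that every separated context model $(P^0,p^0)$ has a complex neighborhood of rigid pairs. The closure of the non-rigid set is then the required algebraic set. The last assertion follows because a nonzero polynomial vanishes only on a null set of real parameters.

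**Step 1: (R1) and (R3).** Both conditions are open, and (R1) is clear at $P^0$.

Suppose $\sum_iB_i^{(i)}P^0=0$. Consider the entry with index $u'\ne u$ in position $i$ and index $u$ elsewhere. Since $n\ge3$, it equals $\lambda_uB_i[u',u]$. Hence all $B_i$ are diagonal, and $\sum_iB_i=0$.

In (R3), positivity of $p^0$ now makes $B_i^x$ a function of $x_i$ alone. These functions sum to zero for all $x$, so each is constant. They vanish at $x^0$, so they are zero.

**Step 2: solutions in (R2) are locally bounded.** Let $(P,p)$ be near $(P^0,p^0)$, and let $T$ satisfy the equations in (R2). For $x,x'$ differing only in position $j$, put $g_i=T_i^{x'}(T_i^x)^{-1}$. Then $(\bigotimes_ig_i)P=P$, and $p_i^{x_i}g_i=p_i^{x_i}$ for $i\ne j$.

For distinct $j,i,l$, form a matrix $P_{ji}$ and a three-way array $P_{jil}$ by applying $p_h^{x_h}$ in every position $h$ not named in the subscript. View $P_{jil}$ as a bilinear map from positions $i,l$ to position $j$. Then
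$$g_jP_{ji}g_i^\top=P_{ji},\qquad g_jP_{jil}(g_i^\top\alpha,g_l^\top\beta)=P_{jil}(\alpha,\beta). \tag{A.1}$$
At the context model $P_{ji}$ is positive diagonal, so it is invertible nearby. Define a product on $\mathbb C^k$ by
$$\alpha*\beta=P_{jil}(P_{ji}^{-1}\alpha,\ P_{jl}^{-1}\beta).$$
The first identity in (A.1) gives $g_i^\top P_{ji}^{-1}g_j=P_{ji}^{-1}$, and likewise for $l$. The second then gives
$$(g_j\alpha)*(g_j\beta)=g_j(\alpha*\beta).$$

At the context model, $\alpha*\beta=(c_u\alpha_u\beta_u)_u$ with all $c_u>0$. So there are constants $c,C>0$ such that
$$c\|\alpha\|^2\le\|\alpha*\alpha\|\le C\|\alpha\|^2$$
throughout a neighborhood. A unit vector attaining the operator norm of $g_j$ yields $c\|g_j\|^2\le C\|g_j\|$. The same bound holds for $g_j^{-1}$.

By (A.1), all $g_i^{\pm1}$ are bounded. Every profile is at most $n$ coordinate changes from $x^0$, so all $(T_i^x)^{\pm1}$ are uniformly bounded.

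**Step 3: (R2) at the context model.** Here $g_j$ permutes the minimal idempotents $e_u/c_u$ of the product. So it is a permutation matrix times a diagonal matrix. By (A.1), every $g_i$ has this form with the same permutation. Thus $T_i^xe_u=t_i^x(u)e_{\sigma_x(u)}$ for permutations $\sigma_x$.

Invariance of $P^0$ gives $\lambda_{\sigma_x(u)}=\lambda_u\prod_it_i^x(u)$. Writing $q_i^{x_i}=p_i^{x_i}T_i^x$, we obtain
$$\omega(x,\sigma_x(u))=\lambda_u\prod_iq_i^{x_i}(u).$$
The right side is a product function of $x$, so the equality in (3) holds on every rectangle. Separation makes $\sigma_x$ constant in $x$, and hence the identity.

Now $t_i^x(u)=q_i^{x_i}(u)/p_i^{x_i}(u)$ depends on $x$ only through $x_i$, and its product over $i$ is one. Each factor is therefore constant in $x$, and equals its value 1 at $x^0$.

**Step 4: (R2) nearby.** Suppose $(P_t,p_t)\to(P^0,p^0)$ have solutions $T_t\ne I$. Steps 2 and 3 imply $T_t\to I$. A subsequence of $(T_t-I)/\|T_t-I\|$ then converges to a nonzero solution of the equations in (R3) at $(P^0,p^0)$. This contradicts Step 1. ∎

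### A.3 Proof of Theorem 3

Suppose $\Phi(\tilde\theta)=\Phi(\theta)$. By (R1) and Assumption 2, the $i$th unfolding of $Q_x$ has the same $k$-dimensional column space as $N_i^x$. That space lies in the column space of $\tilde N_i^x$. Hence $\tilde N_i^x=N_i^xR_i^x$ for a real invertible $R_i^x$.

Injectivity of $\bigotimes_iN_i^x$ gives $P=(\bigotimes_iR_i^x)\tilde P$. Column sums give $p_i^{x_i}R_i^x=\tilde p_i^{x_i}$. So $T_i^x=R_i^x(R_i^{x^0})^{-1}$ satisfies the equations in (R2). Thus $R_i^x=R_i^{x^0}$, which is equivalence.

Next suppose $d\Phi_\theta(\dot P,\dot N)=0$. In the derivative of (1), apply in position $i$ a row $\rho$ with $\rho N_i^x=0$. By (R1) and Assumption 2, $\rho\dot N_i^x=0$. Hence $\dot N_i^x=N_i^xB_i^x$, and then $\dot P+\sum_i(B_i^x)^{(i)}P=0$. Condition (R3), applied to $B_i^x-B_i^{x^0}$, shows that the direction is trivial.

Finally, define $H_i^x$ on $\mathcal V_i$ by $H_i^xN_i^{x^0}=N_i^x$. This solves (4). For any other solution, apply the first two paragraphs to $\tilde N_i^x=H_i^xN_i^{x^0}$ and $\tilde P=P$. They use only (1) and the restriction on column sums, and they give $\tilde N_i^x=N_i^x$. Since $\sum_cr_l^cN_l^{x^0}=\mathbf 1^\top$, the right side of (5) equals $\sum_b\mathbf yN_1^{b,a}\pi_1$, as required. ∎

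### A.4 Proof of Theorem 4, Part 1

For $k\le m$, Assumption 2 holds almost everywhere, so Theorems 2 and 3 apply.

For the numerical claim, let $s\le m$, so that $k\le m^2-1$, and take $n=10$. If $m=2$, the right side of (6) is at most $123<2^7$. If $m\ge3$, it is at most $8m^5<m^7$. Increasing $n$ by one at least doubles the left side and at most doubles the right.

From now on, assume $m<k<sm$ and (6), and work in $\Theta$. We first show that a perturbation of one matrix $N_i^{b,a}$ can be recognized from its effect on the data. We then use this to match two parameters that give the same data.

Fix $(i,b,a)$. Call $x$ *marked* if $x_i=b$ and $\phi_i(x_{-i})=a$. Let $\mathcal K_{i,b,a}(\theta)$ be the space of directions whose image $\dot Q$ under $d\Phi_\theta$ satisfies:

- $\dot Q_x=0$ for unmarked $x$;
- for marked $x$, $\dot Q_x$ is the tensor product of $v$ in position $i$ with some array in the other positions.

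This space contains the trivial directions. It also contains the *elementary directions*, in which $\dot N_i^{b,a}=vf$ for a row $f$ and nothing else moves.

**Lemma 1.** There is a point of $\Theta$ at which every $\mathcal K_{i,b,a}$ is spanned by trivial and elementary directions.

*Proof.* **Step 1: choice of $N$.** Take an $sm\times k$ matrix $K$ with $m\times k$ blocks $K^1,\dots,K^s$ and column space $\mathcal W$. Let $v_b\in\mathbb C^{sm}$ equal $v$ in block $b$ and zero elsewhere. Since $k<sm$, a generic $K$ has the following properties:

- any $k$ rows are linearly independent;
- $p^c:=\mathbf 1^\top K^c\ne0$ for all $c$;
- no $v_b$ lies in $\mathcal W$.

Set $N_i^{b,a}=K^b$ for all $i,b,a$. Each block has rank $m$.

A *relation* is a row $w=(w_1,\dots,w_s)$ with $\sum_cw_cK^c=0$. For scalars $t_c$, we claim that
$$\sum_ct_cw_cK^c=0\ \text{ for every relation }w\quad\Longrightarrow\quad t_1=\cdots=t_s. \tag{A.2}$$
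Indeed, any $k+1$ rows of $K$ support a relation that is unique up to scale and has no zero coefficient. Multiplying its blocks by the $t_c$ gives another relation on those rows. So the $t_c$ agree on all blocks meeting those rows. Any two rows belong to such a set.

**Step 2: choice of $P$.** Fix distinct positions $j,h$ and baseline values $z=(z_l)_{l\ne j}$. Let $\mathcal L$ be the span of the product operators that act as

- $p^{z_h}$ in position $h$,
- an arbitrary row vector in position $j$,
- an arbitrary $m\times k$ matrix in one further position, and
- $K^{z_l}$ in each remaining position $l$.

Its dimension is $k\{1+(n-2)(mk-1)\}$. We show that every nonzero $L\in\mathcal L$ has rank at least $m^{n-3}$.

First, for matrices $B$ and $C\ne0$ of the same size,
$$B\notin\mathbb CC\quad\Longrightarrow\quad \rho C\zeta=0\ne\rho B\zeta\ \text{ for some row }\rho\text{ and column }\zeta. \tag{A.3}$$
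Otherwise $B\zeta\in\mathbb CC\zeta$ for all $\zeta$. Then $B=RC$, where every nonzero vector in the range of $C$ is an eigenvector of $R$. This forces $B\in\mathbb CC$.

Now insert vectors in positions $j,h$ of $L$ so that the remaining operator is nonzero. It has the form $\sum_lB_l\otimes\bigotimes_{l'\ne l}K^{z_{l'}}$ on $n-2$ positions. If every $B_l$ is a multiple of $K^{z_l}$, its rank is $m^{n-2}$. Otherwise, apply (A.3) in a position where $B_l$ is not such a multiple. This leaves a nonzero multiple of a product of $n-3$ blocks, which has rank $m^{n-3}$.

The union of the kernels of nonzero elements of $\mathcal L$ therefore has dimension at most
$$(\dim\mathcal L-1)+k^n-m^{n-3}<k^n,$$
by (6). There are finitely many choices of $(j,h,z)$. So we can choose $P$ such that, in all these spaces,
$$L\in\mathcal L,\quad LP=0\quad\Longrightarrow\quad L=0. \tag{A.4}$$

**Step 3: a computation along a line.** A *line in direction $j$* is a set $\{(c,z):c\in[s]\}$ of profiles that differ only in position $j$. Suppose that, for some $h\ne j$, applying $\mathbf 1^\top$ in position $h$ annihilates $\dot Q_x$ along the line. We claim:

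- **(α)** for $l\notin\{j,h\}$, the matrix $\dot N_l^x$ is constant along the line;
- **(β)** the stacked matrix $(\dot N_j^{(c,z)})_{c\in[s]}$ has its columns in $\mathcal W$.

Take a relation $w$. Apply $\mathbf 1^\top$ in position $h$ and $w_c$ in position $j$ of $\dot Q_{(c,z)}$, and sum over $c$. The $\dot P$ term cancels. So does the $\dot N_h$ term, because its column sums $\dot p_h^{z_h}$ do not depend on $c$.

What remains is $LP=0$. Here $L\in\mathcal L$ is $p^{z_h}$ tensored with
$$\Big(\sum_cw_c\dot N_j^{(c,z)}\Big)\otimes\bigotimes_{l}K^{z_l}\ +\ \sum_{l}\sum_c(w_cK^c)\otimes\dot N_l^{(c,z)}\otimes\bigotimes_{l'\ne l}K^{z_{l'}}, \tag{A.5}$$
where $l,l'$ range over positions other than $j,h$. By (A.4), expression (A.5) is zero.

In position $l$ of (A.5), apply any linear functional $F$ on matrices with $F(K^{z_l})=0$. This gives $\sum_cF(\dot N_l^{(c,z)})w_cK^c=0$. By (A.2), the matrices $\dot N_l^{(c,z)}$ differ across $c$ only by multiples of $K^{z_l}$. Their column sums agree and $p^{z_l}\ne0$, so they are equal. This proves (α).

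The second term of (A.5) now vanishes. Thus $\sum_cw_c\dot N_j^{(c,z)}=0$ for every relation, which is (β).

**Step 4: members other than $i$.** Take a direction in $\mathcal K_{i,b,a}$, and let $l\ne i$. Since $\mathbf 1^\top v=0$, Step 3 applies with $h=i$ to all lines in directions $j\ne i$. By (α), $\dot N_l^x$ depends only on $(x_l,x_i)$. By (β), $\dot N_l^x=K^{x_l}B_l^{x_i}$ for some $k\times k$ matrices $B_l^{x_i}$.

For each $c$, Assumption 3 provides a line in direction $i$ with $z_l=c$ and $\phi_i(z)\ne a$. On this line $\dot Q=0$. Applying (α) with $h\notin\{i,l\}$ shows that $K^cB_l^{x_i}$ is free of $x_i$. This holds for every $c$, and $K$ is injective, so $B_l^{x_i}$ is free of $x_i$. After subtracting a trivial direction, we may assume $\dot N_l=0$ for all $l\ne i$.

**Step 5: member $i$.** Choose a line in direction $i$ with no marked profile. By (β), after subtracting another trivial direction we may assume that $\dot N_i^x=0$ on this line.

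Let $\Pi^b$ be an $m\times m$ matrix with kernel $\mathbb Cv$, and let $\Pi^c=I$ for $c\ne b$. Applying $\Pi^{x_i}$ in position $i$ annihilates every $\dot Q_x$. Apply it along a line in direction $j\ne i$, and repeat the summation of Step 3 with $h\notin\{i,j\}$. By (A.4),
$$\sum_c(w_cK^c)\otimes\Pi^{z_i}\dot N_i^{(c,z)}=0$$
for every relation $w$. By (A.2), $\Pi^{x_i}\dot N_i^x$ is free of $x_{-i}$, and hence is zero. Thus $\dot N_i^x=0$ if $x_i\ne b$, and $\dot N_i^x=vf^x$ for some row $f^x$ if $x_i=b$.

On a line in direction $i$ with no marked profile, (β) and $v_b\notin\mathcal W$ give $f^x=0$. At marked profiles, $\dot N_i^x$ is the single matrix $\dot N_i^{b,a}$. Subtracting an elementary direction therefore leaves $\dot N=0$.

Viewed as one array in $(\mathbb C^{sm})^{\otimes n}$, the derivative is now $\dot Q=K^{\otimes n}\dot P$, and it has the factor $v_b$ in position $i$. Since $v_b\notin\mathcal W$, it is zero. Since $K$ is injective, $\dot P=0$. ∎

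Let $\Theta^\circ$ be the set of parameters satisfying the following conditions.

- **(a)** $P$ lies outside the closure of the set of arrays fixed by some invertible $\bigotimes_iT_i\ne I$.
- **(b)** Every $p_i^b$ is nonzero.
- **(c)** For each $i$, the matrices $N_i^{b,a}$ have no common nonzero null vector.
- **(d)** Every $\mathcal K_{i,b,a}$ has dimension at most $nk^2+k$.

These conditions are Zariski open, and are invariant under equivalence and rescaling of $P$. Conditions (b) and (c) hold generically, and (d) holds somewhere by Lemma 1.

For (a), suppose $\bigotimes_iT_i\ne I$. Then $\bigotimes_iT_i-I$ has rank at least $k^{n-1}$. This is clear if all $T_i$ are scalar, and otherwise follows from (A.3) with $C=I$. The arrays excluded by (a) thus have dimension at most $nk^2+k^n-k^{n-1}$. This is less than $k^n$, because (6) gives $k^{n-3}>n$. Hence $\Theta^\circ$ is nonempty.

On $\Theta^\circ$, all unfoldings of $P$ have rank $k$, since otherwise a nonscalar matrix in one position would fix $P$. By (a) and (b), only the identity in $GL_k^n$ fixes $(P,p)$. So the trivial directions have dimension $nk^2$ and are determined by their $(P,p)$ components. With (d), this gives
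$$\mathcal K_{i,b,a}=\{\text{trivial directions}\}\oplus\{\text{elementary directions}\}. \tag{A.6}$$
Intersecting (A.6) for two different members shows that $\ker d\Phi$ consists of trivial directions. Therefore $\mathcal Q=\overline{\Phi(\Theta)}$ is an irreducible variety of dimension $d=\dim\Theta-nk^2$.

**Lemma 2.** If $\theta,\tilde\theta\in\Theta^\circ$ have the same image, and this image is a smooth point of $\mathcal Q$, then they are equivalent.

*Proof.* Choose an affine subspace $S$ through $\tilde\theta$ that is defined by $nk^2$ linear equations in $(P,p)$ alone and is complementary to the trivial directions. Then $\Phi|_S$ is an immersion at $\tilde\theta$, and $\dim S=d$. So it maps a neighborhood of $\tilde\theta$ in $S$ biholomorphically onto a neighborhood of $\Phi(\theta)$ in $\mathcal Q$.

Fix a profile $x$. For small rows $f=(f_1,\dots,f_n)$, define $\theta(f)$ by replacing each $N_i^x$ with $N_i^x+vf_i$. Let $\tilde\theta(f)\in S$ be the nearby point with the same image. It is holomorphic in $f$.

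A derivative of $\tilde\theta(f)$ with respect to an entry of $f_i$ has the same effect on the data as an elementary direction at $\theta(f)$. It therefore belongs to $\mathcal K_{i,x_i,\phi_i(x_{-i})}(\tilde\theta(f))$. Elementary directions are tangent to $S$, and for small $f$ nonzero trivial directions are not. By (A.6), this derivative is elementary.

It follows that $\tilde P$ does not move, and that $\tilde N_i^x$ changes by $v\psi_i(f_i)$ for a holomorphic $\psi_i$ with $\psi_i(0)=0$. In particular,
$$\Big\{\bigotimes_i(N_i^x+vf_i)\Big\}P=\Big\{\bigotimes_i(\tilde N_i^x+v\psi_i(f_i))\Big\}\tilde P.$$
Write $\psi_i(f_i)=f_iT_i^x+O(\|f_i\|^2)$. Comparing the terms that are linear in every $f_i$ gives
$$P=\Big(\bigotimes_iT_i^x\Big)\tilde P.$$
The unfoldings of $P$ have rank $k$, so each $T_i^x$ is invertible. Comparing the terms that are constant in $f_i$ and linear in all other $f_l$ gives
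$$\{N_i^x-\tilde N_i^x(T_i^x)^{-1}\}P_{(i)}=0.$$
Hence $\tilde N_i^x=N_i^xT_i^x$.

It remains to remove the dependence on $x$. The operator $\bigotimes_iT_i^x(T_i^{x^0})^{-1}$ fixes $P$. By (a), $T_i^x=t_i^xT_i^{x^0}$ for scalars with $\prod_it_i^x=1$. Column sums give $\tilde p_i^{x_i}=t_i^xp_i^{x_i}T_i^{x^0}$, so by (b), $t_i^x$ depends only on $x_i$. Since the product is constant, every $t_i^x$ equals one. ∎

We now exclude exceptional competitors. Let $\mathcal B=\Theta\setminus\Theta^\circ$. Every nonempty fiber of $\Phi|_{\mathcal B}$ has dimension at least $nk^2$:

- If (c) holds at a point of the fiber, its equivalence class has dimension $nk^2$ and lies in the fiber.
- If (c) fails there, let $\zeta$ be a common null vector for member $i$. Adding to $P$ any array with the factor $\zeta$ in position $i$ stays in the fiber. These arrays have dimension $k^{n-1}>nk^2$.

Thus $\dim\overline{\Phi(\mathcal B)}\le\dim\mathcal B-nk^2<d$.

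Let $\Theta^*$ be the set of parameters whose image is a smooth point of $\mathcal Q$ outside $\overline{\Phi(\mathcal B)}$. It is nonempty and Zariski open. By Lemma 2, the entire fiber through any of its points is one equivalence class. For real parameters, (c) forces the matrices in (2) to be real.

Finally, $\Theta^*$ is invariant under equivalence and rescaling of $P$. These operations bring a generic parameter to one with $\sum_bp_i^b=\mathbf 1^\top$ for all $i$ and $\sum_uP(u)=1$. So $\Theta^*$ meets the complexified affine hull of $\mathcal M$, and its complement in $\mathcal M$ is null. ∎

### A.5 Proof of Theorem 4, Parts 2 and 3

**Part 2.** Since $k\ge sm$, there is a column-stochastic $sm\times k$ matrix $K$ of rank $sm$. Consider a point of $\mathcal M$ with $N_i^{b,a}=K^b$ for all $i,b,a$, and regard $(\Phi,\tau)$ as a map on the affine hull of $\mathcal M$.

The derivative of $\Phi$ in $P$ is $K^{\otimes n}$. It is surjective and preserves totals, so it maps zero-sum arrays onto zero-sum arrays. Changes in $P$ leave $\tau$ equal to zero. The direction $\dot N_1^{b,a}=v\mathbf 1^\top$ changes $\tau$ at rate $\mathbf yv\ne0$.

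So at this point $(\Phi,\tau)$ is a submersion into $\{\text{arrays with total one}\}\times\mathbb R$. The map is polynomial, so it is a submersion almost everywhere. At an interior point where it is a submersion, the image of a neighborhood contains $\{\Phi(\theta)\}$ times an open interval.

**Part 3.** Fix $x$ with $x_{-1}=a$, and put $C=(\bigotimes_{l\ne1}N_l^x)^\top$. Since $k>m$, for almost every $N$ the row $\mathbf 1^\top$ is outside the row space of $N_2^x$. The all-ones vector is then outside the column space of $C$.

That vector and the columns of $C$ span a space of dimension at most $m^{n-1}+1\le k$. For almost every $P$, the matrix $P_{(1)}$ is injective on this space. So there is a row $f$ with $fP_{(1)}C=0$ and $f\pi_1=fP_{(1)}\mathbf 1=1$.

Replace $N_1^x$ by $N_1^x+\epsilon vf$. This preserves $Q_x$, and under unrestricted interference $N_1^x$ occurs in no other array. At an interior point the new parameter is in $\mathcal M$ for small $|\epsilon|$, and $\tau$ changes by $\epsilon\,\mathbf yv$. ∎

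## B Asymptotic Properties: Proof of Theorem 5

Let $\mathcal H$ be the real affine hull of $\mathcal M$. Let $\Gamma$ be the group of real transformations (2) with $\mathbf 1^\top T_i=\mathbf 1^\top$. It preserves $\mathcal H$, $\Phi$ and $\tau$. By Definition 1(2), the kernel of $d\Phi_{\theta_0}$ on $\mathcal H$ is the tangent space to the orbit $\Gamma\theta_0$.

Let $S\subset\mathcal M$ be a small ball about $\theta_0$ in a complementary affine subspace. Then $\Phi$ embeds $S$ as a smooth multinomial model with positive cell probabilities and nonsingular information. By the submersion theorem, $\Gamma S$ contains a neighborhood in $\mathcal H$ of $\theta_0$, and hence of every point of its orbit. Definition 1(1) and compactness of $\mathcal M$ then show that every $\theta\in\mathcal M$ with $\Phi(\theta)$ sufficiently close to $\Phi(\theta_0)$ lies in $\Gamma S$.

Let $\hat Q$ be the empirical law. Since
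$$\mathrm{KL}\{\hat Q\,\|\,\Phi(\hat\theta)\}\le\mathrm{KL}\{\hat Q\,\|\,\Phi(\theta_0)\}\to0$$
almost surely, we have $\Phi(\hat\theta)\to\Phi(\theta_0)$. Thus $\hat\theta$ is eventually equivalent to a consistent maximum likelihood estimator in $S$. Standard likelihood theory and the delta method give the normal limit, with the variance computed in $S$.

Near $\theta_0$, the kernel of $\mathcal I$ consists of trivial directions, and $\nabla\tau$ annihilates them. So $\sigma^2$ does not depend on the coordinates or on the choice of generalized inverse. It is therefore invariant under $\Gamma$ and agrees with the variance computed in $S$. That variance is continuous on $S$, which proves the second assertion. ∎
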